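\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ep}{\epsilon}
\newcommand{\bP}{\bar P}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\polylog}{\operatorname{polylog}}
\allowdisplaybreaks

\title{Interval Dominant Markov Decision Processes with a Fixed Number of Actions: High-Accuracy Solution in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone policy for a Markov decision process (MDP) with $X$ states and $A$ actions is described by $A-1$ thresholds. This paper turns that sparsity into a worst-case computational guarantee. We consider discounted MDPs with increasing rewards in $[0,1]$, stochastically monotone transitions and the interval dominance condition of Krishnamurthy (2022). For fixed $A$, we compute an $\ep$-optimal monotone policy from a number of Markov chain evaluations that is polylogarithmic in $X$, in $1/\ep$ and in the effective horizon. The expected number of arithmetic operations is nearly linear in the size of the input. Under the stronger textbook supermodularity conditions, $A^2$ evaluations suffice up to logarithmic factors, for every $A$. The reason is that such an MDP reduces to maximizing a concave function of $A-1$ variables. In contrast, policy iteration on supermodular MDPs can take $X$ evaluations with two actions, and exponentially many when $A$ grows with $X$.
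\end{abstract}

\section{Introduction}

Structural results for Markov decision processes (MDPs) give conditions on the model under which some optimal policy is increasing\footnote{Increasing and decreasing are meant weakly.} in the state. The textbook conditions are based on supermodularity \citep{Put94}. \citet{Kri22} weakened them using the interval dominance order of \citet{QS09}. One motivation in \citep{Kri22} is computational. With $X$ states and $A$ actions, an increasing policy is specified by about $A\log X$ bits, so it ought to be easier to find than a general policy. This paper asks how much easier.

A natural unit of work is an \emph{evaluation}: computing the value function of an uncontrolled discounted Markov chain with at most $X$ states. Write $H=1/(1-\rho)$ for the effective horizon, where $\rho$ is the discount factor, and let $\tilde O$ hide factors polylogarithmic in $X$, $A$, $H$ and the inverse accuracy. For general MDPs, policy iteration uses $O(XAH\log H)$ evaluations \citep{Ye11,Sch16}. The bounds for variance-reduced value iteration are also polynomial in $H$ \citep{SWWY18}. Interior point methods depend on $H$ only logarithmically. They solve $\tilde O(\sqrt X)$ linear systems \citep{LS14} and can be implemented in time $\tilde O(AX^2+X^{2.5})$ \citep{BLL21}.

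To our knowledge, monotonicity has not been shown to improve on the interior point bounds when the horizon is long and high accuracy is required. Monotone value and policy iteration \citep{Put94,GQ18} make the maximization step cheaper, but do not bound the number of steps. The approximation schemes of \citet{HKL14} are logarithmic in $X$, but polynomial in the horizon and the inverse accuracy. The monotone projections of \citet{JP15} and the isotonic penalties of \citet{MRK17} come with convergence proofs and numerical speedups.

The obvious idea is to bisect on the thresholds. This works for two actions (Sec.~\ref{sec:two}). With three or more actions there is an obstacle. Fixing one threshold in the wrong place can make the value function non-monotone, and then the structural results say nothing about the other thresholds.

\medskip\noindent{\bf Main Results}. Assume rewards in $[0,1]$ that increase with the state, and stochastically monotone transitions.
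\begin{itemize}
\item Under interval dominance, Theorem~\ref{thm:id} finds an $\ep$-optimal increasing policy with a polylogarithmic number of evaluations for each fixed $A$. In its dependence on $X$, this is exponentially smaller than the number of linear systems above. It yields a nearly linear time algorithm.
\item Under supermodularity, Theorem~\ref{thm:sm} needs only $\tilde O(A^2)$ evaluations for arbitrary $A$. It rests on a structural result, Proposition~\ref{prop:concave}: the MDP is a concave maximization over the $A-1$ free action frequencies, and the objective is the value of an optimal stopping problem.
\item Two examples delimit these results. Policy iteration can take $X$ evaluations on a two-action supermodular MDP (Sec.~\ref{sec:two}). If the number of actions is unrestricted, every MDP can be rewritten as a supermodular one (Sec.~\ref{sec:universal}).
\end{itemize}
Both theorems use Lemma~\ref{lem:halving}. It shows that one evaluation of a stopping rule either proves the rule nearly optimal or locates a decision that is certainly wrong. Each evaluation therefore reveals one bit of the thresholds.

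\section{Background. Monotone Policies and Algorithmic Tools}\label{sec:background}

The states are $x\in\{1,\ldots,X\}$ and the actions are $a\in\{1,\ldots,A\}$, with $X,A\geq2$. The rewards are $r(x,a)\in[0,1]$, and $P_x(a)$ is row $x$ of the transition matrix $P(a)$. The model is given explicitly and $\rho\in(0,1)$. For $V\in\reals^X$ put
$$Q_V(x,a)=r(x,a)+\rho\,P_x(a)V .$$
The optimal value function solves $V^*(x)=\max_aQ_{V^*}(x,a)$. A policy $\mu$ with value function $V^\mu$ is \emph{$\ep$-optimal} if $\|V^*-V^\mu\|\leq\ep$. Throughout, $\|\cdot\|$ is the maximum norm, $\ep\in(0,1)$, a prime denotes transpose, and
$$n=\lfloor\log_2(X+1)\rfloor+1 .$$

We use two standard facts. Let $T$ be order preserving with $T(V+c)=TV+\rho c$ for constants $c$, and let $V^\circ$ be its fixed point. Then
\begin{equation}\label{eq:residual}
TV\leq V+\delta\ \Longrightarrow\ V^\circ\leq V+\delta H,\qquad\qquad \|V-V^\circ\|\leq H\,\|TV-V\| .
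\end{equation}

\subsubsection*{Monotone Policies}

Let $\bP_l(x,a)=\sum_{j\geq l}P_{xj}(a)$. The assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:r} $r(x,a)$ is increasing in $x$ for each $a$.
\item\label{a:P} $\bP_l(x,a)$ is increasing in $x$ for each $a$ and $l$.
\item\label{a:id} \emph{Interval dominance.} There are numbers $\alpha_{x,a}>0$, increasing in $a$, such that each $\phi\in\{r,\bP_2,\ldots,\bP_X\}$ satisfies
$$\phi(x+1,a+1)-\phi(x+1,a)\geq\alpha_{x,a}\,[\phi(x,a+1)-\phi(x,a)],\qquad x<X,\ a<A .$$
\item\label{a:sm} \emph{Supermodularity.} \ref{a:id} holds with $\alpha_{x,a}=1$.
\end{enumerate}
The hypotheses of \citep[Theorem 1]{Kri22} imply \ref{a:r}--\ref{a:id}. The textbook hypotheses are \ref{a:r}, \ref{a:P}, \ref{a:sm}. We need the structural result in the following form.

\begin{proposition}[\citep{QS09,Kri22}]\label{prop:known}
Assume \ref{a:r}--\ref{a:id} and let $V$ be increasing.
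\begin{enumerate}[label=(\roman*),nosep]
\item $Q_V(x,a)$ is increasing in $x$. Hence $V^*$ is increasing.
\item If $a$ maximizes $Q_V(x,\cdot)$ over $\{1,\ldots,a\}$, then it also does so at every larger state. Hence the largest maximizer of $Q_V(x,\cdot)$ over all actions is increasing in $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Up to a constant, $Q_V$ is a nonnegative combination of $r,\bP_2,\ldots,\bP_X$. This gives (i), and shows that $Q_V$ satisfies the inequality in \ref{a:id}. For $b<a$, summation by parts gives
\begin{multline*}
Q_V(x+1,a)-Q_V(x+1,b)\geq\alpha_{x,b}\,[Q_V(x,a)-Q_V(x,b)]\\
+\sum_{b<c<a}(\alpha_{x,c}-\alpha_{x,c-1})\,[Q_V(x,a)-Q_V(x,c)] .
\end{multline*}
Under the hypothesis of (ii), every term on the right is nonnegative.
\end{proof}

\noindent\emph{Remark.} To find an $\ep$-optimal increasing policy, it suffices to find $V$ with
\begin{equation}\label{eq:goal}
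\|V-V^*\|\leq\ep/(2H).
\end{equation}
Indeed, replacing $V$ by its running maximum $\max_{z\leq x}V(z)$ does not increase its distance to any increasing vector. The largest greedy action for the new vector is increasing by Proposition~\ref{prop:known}. A greedy policy for a vector within $\delta$ of $V^*$ is $2\delta H$-optimal.

\subsubsection*{Evaluations and Cutting Planes}

Formally, an \emph{evaluation} solves $(I-\rho K)v=c$ or $(I-\rho K')v=c$ to a prescribed accuracy, where $K$ is a substochastic matrix of order at most $X$. Running times count arithmetic operations. We use two published results.
\begin{enumerate}[label=(T\arabic*)]
\item\label{t:solve} \citet{CKK18}. If $K$ has $M$ nonzero entries, an evaluation with error at most $\delta\|c\|$ takes $(M+X)\polylog(XH/\delta)$ expected operations.\footnote{This is their randomized solver for row or column diagonally dominant systems. A failed run is detected from the residual and repeated.}
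\item\label{t:cut} \citet{Vai96}. Let $0<\gamma\leq R/2$. The volumetric cutting plane method adaptively queries $O(k\log(kR/\gamma))$ points $w\in\reals^k$, using $O(k^3)$ operations per query. It receives for each $w$ a vector $v\neq0$, which defines the \emph{cut} $\{z:v'(z-w)\geq0\}$. At the end, the intersection of the cuts with $[-R,R]^k$ contains no cube of radius $\gamma$.
\end{enumerate}
When we apply \ref{t:cut} on a polytope, a query outside the polytope is answered with the inward normal of a violated constraint. Such a cut removes no point of the polytope.

\section{Solving MDPs using Interval Dominance}\label{sec:id}

{\bf Main Result}.

\begin{theorem}\label{thm:id}
Under \ref{a:r}--\ref{a:id}, an $\ep$-optimal increasing policy can be computed with
$$O\big(A^3\,n^{A}\log(2H/\ep)\big)$$
evaluations. For fixed $A$, the expected number of arithmetic operations is $M\polylog(XH/\ep)$, where $M$ is the number of nonzero transition probabilities.
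\end{theorem}

\noindent\emph{Remarks.} (i) The algorithm does not need the multipliers $\alpha_{x,a}$. It uses \ref{a:id} only through the ordinal property in Proposition~\ref{prop:known}(ii).

\noindent(ii) If $H/\ep$ is polynomial in $X$, the number of evaluations is $X^{o(1)}$ whenever $A=o(\log X/\log\log X)$.

\medskip
To overcome the obstacle described in the introduction, we give the controller \emph{free disposal}: it may move to any lower state before acting. Given nonempty action sets $\mathcal A(x)$, define
\begin{equation}\label{eq:disposal}
T_{\mathcal A}V(x)=\max_{z\leq x}\ \max_{b\in\mathcal A(z)}Q_V(z,b).
\end{equation}
Call the fixed point of $T_{\mathcal A}$ the \emph{solution} of $\mathcal A$. It lies in $[0,H]^X$ and is increasing in $x$, however the actions are restricted. It can only grow when the sets $\mathcal A(x)$ are enlarged. If all actions are allowed, the solution is $V^*$, because $V^*$ is already increasing.

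Say that $\mathcal A$ has \emph{level} $a$ if, for some $s\in\{1,\ldots,X+1\}$, we have $\mathcal A(x)=\{1,\ldots,a\}$ for $x<s$, while each $x\geq s$ has a single action, which exceeds $a$ and is increasing in $x$. The original MDP has level $A$. At level 1 every action is fixed and only the disposal decisions remain.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
A \emph{$\delta$-solution} is an increasing vector within $\delta$ of the solution. We show that a $2\delta H$-solution of a level $a$ problem can be obtained from $\delta$-solutions of at most $n$ problems of level $a-1$.

Fix a level $a\geq2$ problem with solution $V^\circ$. For $\theta\in\{1,\ldots,s\}$, define three problems that leave the states $x\geq s$ unchanged:
$$
\begin{array}{c|cc}
 & x<\theta & \theta\leq x<s\\ \hline
\mathcal A_\theta & \{1,\ldots,a-1\} & \{a\}\\
\mathcal A_\theta^{+} & \{1,\ldots,a-1\} & \{1,\ldots,a\}\\
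\mathcal A_\theta^{-} & \{1,\ldots,a\} & \{a\}
\end{array}
$$
The problem $\mathcal A_\theta$ has level $a-1$. Say that $V$ \emph{selects} $a$ at $x$ if $a$ maximizes $Q_V(x,\cdot)$ over $\{1,\ldots,a\}$. Let $\theta^\circ$ be the first state below $s$ at which $V^\circ$ selects $a$, or $s$ if there is none. By Proposition~\ref{prop:known}(ii), $V^\circ$ is the solution of $\mathcal A_{\theta^\circ}$. So it is also the solution of every problem whose action sets lie between those of $\mathcal A_{\theta^\circ}$ and those of the given problem. These include $\mathcal A^+_\theta$ if $\theta^\circ\geq\theta$, and $\mathcal A^-_\theta$ if $\theta^\circ\leq\theta$.

Let $V$ be a $\delta$-solution of $\mathcal A_\theta$, so that $\|T_{\mathcal A_\theta}V-V\|\leq2\delta$. Call $V$ \emph{good} if $\|V-V^\circ\|\leq2\delta H$. Since $V$ is increasing, Proposition~\ref{prop:known}(ii) applies to it. There are two cases.
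\begin{itemize}
\item Suppose $\theta>1$ and $V$ selects $a$ at $\theta-1$. Then it selects $a$ at all $x\geq\theta$, so $T_{\mathcal A_\theta^+}V=T_{\mathcal A_\theta}V$. By \eqref{eq:residual}, either $V$ is good or $\theta^\circ<\theta$.
\item Otherwise $V$ selects $a$ at no $x<\theta$, so $T_{\mathcal A_\theta^-}V=T_{\mathcal A_\theta}V$. By \eqref{eq:residual}, either $V$ is good or $\theta^\circ>\theta$.
\end{itemize}
Run a binary search on $\{1,\ldots,s\}$, keeping the candidates strictly below $\theta$ in the first case and strictly above $\theta$ in the second. After at most $n$ steps no candidate remains. The vector computed at the step that discarded $\theta^\circ$ is good. Every computed vector is at most $V^\circ+\delta$. Hence their pointwise maximum is a $2\delta H$-solution.

Recursing from level $A$, we achieve \eqref{eq:goal} from $\delta$-solutions of at most $n^{A-1}$ level 1 problems, where $\delta=\ep/(2H)^A$. By Lemma~\ref{lem:base} below, each takes $O(A^2n\log(AH/\delta))=O(A^3n\log(2H/\ep))$ evaluations.

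The matrices evaluated in Lemma~\ref{lem:base} consist of rows $P_x(a)$ with some entries set to zero. The required accuracies are inverse polynomial in $X,A,H,1/\delta$. For fixed $A$, the other work is $O(M)$ per evaluation or cutting plane query. The running time now follows from \ref{t:solve}.
\end{proof}

\subsection{Optimal Stopping by Halving}\label{sec:halving}

Consider a set of \emph{nodes}, partitioned into $k$ ordered \emph{chains} of at most $X$ nodes each. Node $i$ has a state $x_i$ and a stopping payoff $g_i$, which is constant along each chain. Let $K(l,i)\geq0$ with $\sum_iK(l,i)\leq1$, where $l$ ranges over at most $X$ states. The stopping problem is
\begin{equation}\label{eq:stop}
q^*(l)=c(l)+\rho\sum_iK(l,i)\,u^*_i,\qquad u_i^*=\max\{q^*(x_i),\,g_i\}.
\end{equation}
A \emph{rule} $\sigma$ is a set of nodes at which to stop. Its values $q^\sigma,u^\sigma$ solve the first equation of \eqref{eq:stop} with $u^\sigma_i=g_i$ for $i\in\sigma$ and $u_i^\sigma=q^\sigma(x_i)$ for $i\notin\sigma$. Computing $q^\sigma$ is one evaluation. We have $q^\sigma\leq q^*$ and $u^\sigma\leq u^*$, with equality for an optimal rule.

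\medskip\noindent{\bf Halving algorithm} (accuracy $\eta>0$). Initially all nodes are unmarked. Repeat the following round.
\begin{enumerate}[nosep]
\item Let $\sigma$ consist of the nodes marked \textsc{stop} and, in each chain with $b$ unmarked nodes, the first $\lfloor b/2\rfloor$ of these. Compute $\hat q$ with $\|\hat q-q^\sigma\|\leq\eta$.
\item If $\hat q(x_i)>g_i+3\eta$ for some $i\in\sigma$, take one such $i$. Mark it and all later nodes of its chain \textsc{continue}, and end the round.
\item Otherwise let $t=\max_{i\notin\sigma}\,[g_i-\hat q(x_i)]$, with $t=0$ if $\sigma$ contains every node. If $t\leq5\eta H$, halt. If not, mark a maximizing node and all earlier nodes of its chain \textsc{stop}.
\end{enumerate}

\medskip
Step 2 is the classical elimination step for optimal stopping \citep{Cha70,Son99}. Step 1 is the halving strategy from mistake-bound learning \citep{Lit88}. Step 3 lets the two be combined, since it identifies a mistake even when $\sigma$ continues too often.

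In our first application $q^*$ need not be increasing along the chains, so the lemma uses a reference vector $\tilde q$. If $q^*$ is increasing along the chains, $\tilde q=q^*$ satisfies all the hypotheses.

\begin{lemma}\label{lem:halving}
Let $\tilde q\leq q^*$ be such that $\tilde q(x_i)$ is increasing along each chain. Suppose every rule evaluated so far satisfies $q^\sigma\leq\tilde q+2\eta$. Then fewer than $kn$ of these rounds have ended without halting. If the algorithm has halted, its last rule satisfies
$$\|q^*-q^\sigma\|\leq6\eta H,\qquad\|u^*-u^\sigma\|\leq10\eta H .$$
\end{lemma}

\begin{proof}
Suppose Step 3 is reached, and let $e=\|q^*-q^\sigma\|$. For $i\in\sigma$ we have $q^\sigma(x_i)\leq g_i+4\eta$, so $u^*_i-u_i^\sigma\leq e+4\eta$. For $i\notin\sigma$ we have $u_i^*-u_i^\sigma\leq\max\{e,t+\eta\}$. Therefore $e\leq\rho\max\{e+4\eta,\,t+\eta\}$, which gives
\begin{equation}\label{eq:e}
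e\leq\max\{4\eta H,\ \rho(t+\eta)\}.
\end{equation}
If $t\leq5\eta H$, the two stated bounds follow.

We claim that nodes marked \textsc{continue} have $\tilde q(x_i)>g_i$, and nodes marked \textsc{stop} have $\tilde q(x_i)<g_i$. By monotonicity along the chains, it suffices to check the node chosen in each round. In Step 2, $\tilde q(x_i)\geq\hat q(x_i)-3\eta>g_i$. In Step 3, $t>5\eta H$ implies that $t-\eta$ exceeds both terms on the right of \eqref{eq:e}. Hence
$$g_i-\tilde q(x_i)\geq g_i-q^*(x_i)\geq t-\eta-e>0 .$$

By the claim, the chosen node was unmarked. If its chain had $b$ unmarked nodes, then $b+1$ is at least halved. This happens at most $n-1$ times per chain.
\end{proof}

\subsection{Fixed Actions with Free Disposal}

The following lemma completes the proof of Theorem~\ref{thm:id}. The idea is that disposal is useful only for reaching the last state of an earlier block of constant action. Once the values at these few states are given, what remains is a stopping problem.

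\begin{lemma}\label{lem:base}
Assume \ref{a:r}, \ref{a:P} and let $\delta\in(0,1)$. A $\delta$-solution of a level 1 problem can be computed with $O(A^2n\log(AH/\delta))$ evaluations.
\end{lemma}

\begin{proof}
Let $B_1<\cdots<B_m$, $m\leq A$, be the maximal intervals on which the fixed action is constant, and let $j(x)$ be the index of the block containing $x$. Write $r,P$ for the reward vector and transition matrix of the fixed actions, $T$ for the operator \eqref{eq:disposal}, and $V^\circ$ for its fixed point. If $V$ is increasing, then $r+\rho PV$ is increasing on each block. When $m=1$, disposal is useless and one evaluation suffices. Assume $m\geq2$ and put
$$\ep_0=\frac{\delta}{3A},\qquad\gamma=\frac{\ep_0}{3AH},\qquad\eta=\frac{\ep_0}{15H^2}.$$

\emph{Step 1. A family of stopping problems.} Let $\mathcal W=\{w:0\leq w_2\leq\cdots\leq w_m\leq2H\}$, with the conventions $w_1=0$ and $w_{m+1}=\infty$. For $w\in\mathcal W$, let $q_w$ solve
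$$q_w(l)=r(l)+\rho\sum_xP_{lx}\max\{q_w(x),w_{j(x)}\}.$$
This is \eqref{eq:stop} with the states as nodes and the blocks as chains. We have $\|q_w-q_z\|\leq\rho\|w-z\|$. For a fixed rule $\sigma$, the vector $q_w^\sigma$ is affine in $w$.

Put $w_j^\circ=V^\circ(\max B_{j-1})$. The vector $q^\circ=r+\rho PV^\circ$ is nonnegative and increasing on each block. So $V^\circ=TV^\circ$ reads $V^\circ(x)=\max\{q^\circ(x),w^\circ_{j(x)}\}$. Hence $q_{w^\circ}=q^\circ$, and $q^\circ(x)\leq w^\circ_{j(x)+1}$.

Let $Z$ be the cube of radius $\gamma$ centered at $(w_j^\circ+\ep_0+2j\gamma)_{j=2}^m$. Then $Z\subset\mathcal W$, and each $z\in Z$ satisfies
$$\ep_0+3\gamma\leq z_j-w_j^\circ\leq\ep_0(1+1/H)\leq2\ep_0 .$$
Since $\rho(1+1/H)\leq1$, we get $q_z\leq q^\circ+\ep_0$, and so
\begin{equation}\label{eq:margin}
q_z(x)\leq z_{j(x)+1}-3\gamma\qquad\text{for all }z\in Z\text{ and all }x.
\end{equation}

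\emph{Step 2. A reference vector.} Fix $w\in\mathcal W$. Let $[q](x)$ be the point of $[w_{j(x)},w_{j(x)+1}]$ nearest to $q(x)$, and let $\tilde q$ be the fixed point of the contraction $q\mapsto r+\rho P[q]$. If $q$ is increasing on each block, then $[q]$ is increasing on the whole state space. It follows that $\tilde q$ is increasing on each block. Also $\tilde q\leq q_w$, because $[q](x)\leq\max\{q(x),w_{j(x)}\}$.

Suppose a rule satisfies
\begin{equation}\label{eq:pass}
q_w^\sigma(x)\leq w_{j(x)+1}+2\eta\qquad\text{for all }x,
\end{equation}
and let $e=\max_x\,(q_w^\sigma-\tilde q)(x)$. For $x\in\sigma$ we have $u_x^\sigma=w_{j(x)}\leq[\tilde q](x)$. For $x\notin\sigma$,
$$u_x^\sigma\leq\min\{\tilde q(x)+e,\ w_{j(x)+1}+2\eta\}\leq[\tilde q](x)+\max\{e,2\eta\}.$$
Thus $e\leq\rho\max\{e,2\eta\}$, so $e\leq2\eta$. That is, \eqref{eq:pass} implies the hypothesis of Lemma~\ref{lem:halving} for this rule.

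\emph{Step 3. The cuts.} Apply \ref{t:cut} on $\mathcal W$ with $R=2H$. At a query $w\in\mathcal W$, run the halving algorithm. Interrupt it as soon as an evaluation gives $\hat q(x)>w_{j(x)+1}+\eta$ for some $x$. Every rule that causes no interruption satisfies \eqref{eq:pass}. So by Lemma~\ref{lem:halving}, the algorithm halts or is interrupted within $mn$ evaluations.

Suppose it is interrupted at rule $\sigma$ and state $x$. The affine function $f(z)=z_{j(x)+1}-q_z^\sigma(x)$ is negative at $w$, and is at least $3\gamma$ on $Z$ by \eqref{eq:margin}. One transposed evaluation gives a vector $v$ with $\|v-\nabla f\|_1\leq\gamma/H$. For $z\in Z$ we have $v'(z-w)\geq3\gamma-2\gamma>0$. Return $v$. This cut removes no point of $Z$.

Suppose instead that it halts. Record the vector $U_w(x)=\max\{\hat q(x),w_{j(x)}\}$ and return the cut $\sum_jz_j\leq\sum_jw_j$. Lemma~\ref{lem:halving} and \eqref{eq:pass} give
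$$\|\hat q-q_w\|\leq7\eta H,\qquad\tilde q(x)\leq q_w(x)\leq w_{j(x)+1}+8\eta H .$$
The increasing vector $U=[\tilde q]$ therefore satisfies $r+\rho PU=\tilde q\leq U+8\eta H$. Hence $TU\leq U+8\eta H$, and \eqref{eq:residual} gives $V^\circ\leq U+8\eta H^2$. Now $U\leq w_j$ on $B_{j-1}$, and $U\leq U_w+7\eta H$ everywhere. Together with $\|q_w-q^\circ\|\leq\|w-w^\circ\|$, this yields
\begin{equation}\label{eq:record}
w_j\geq w_j^\circ-\ep_0\ \text{ for all }j,\qquad V^\circ-\ep_0\leq U_w\leq V^\circ+\|w-w^\circ\|+\ep_0 .
\end{equation}

\emph{Step 4. The output.} By \ref{t:cut}, one of the $O(A\log(AH/\delta))$ cuts removes a point of $Z$. It must come from a query $w$ at which the algorithm halted, and then $\sum_{j=2}^m(w_j-w_j^\circ)<2(m-1)\ep_0$. By \eqref{eq:record}, $\|w-w^\circ\|\leq3(m-1)\ep_0$, and so $U_w\leq V^\circ+\delta$. All recorded vectors are at least $V^\circ-\ep_0$. Their pointwise minimum is therefore within $\delta$ of $V^\circ$, and its running maximum is a $\delta$-solution. Each query used at most $An+1$ evaluations.
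\end{proof}

\subsection{Example 1. Two Actions and Policy Iteration}\label{sec:two}

For $A=2$ free disposal is unnecessary. Under \ref{a:r}--\ref{a:id}, elementary bisection finds an optimal policy with $\lceil\log_2(X+1)\rceil$ exact evaluations, whatever the discount factor.

To see this, let $\mu_\theta$ use action 2 exactly at the states $x\geq\theta$, where $1\leq\theta\leq X+1$. Put $\Delta_V(x)=Q_V(x,2)-Q_V(x,1)$. Say that $\theta$ \emph{passes} if $\Delta_{V^{\mu_\theta}}(x)\geq0$ for all $x\geq\theta$. Equivalently, $\mu_\theta$ is optimal when action 2 is forbidden below $\theta$. The optimal value $V$ of this restricted MDP is increasing, since its action sets grow with $x$. Let $\theta^*$ be the first state with $\Delta_{V^*}\geq0$, or $X+1$ if there is none.

If $\theta<\theta^*$, then $V=V^*$ and $\theta$ fails. If $\theta^*\leq\theta\leq X$, then $\Delta_V(\theta)\geq0$. Otherwise Proposition~\ref{prop:known}(ii) would give $\Delta_V<0$ below $\theta$, hence $V=V^*$, a contradiction. So $\theta$ passes if and only if $\theta\geq\theta^*$, and binary search finds $\theta^*$.

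Policy iteration can be exponentially slower. Let $\rho=1-1/X$. Action 1 earns $1/8$ and moves to state 1. Action 2 moves to $\min\{x+1,X\}$, and earns $1$ at state $X$ and $0$ elsewhere. Then \ref{a:r}, \ref{a:P}, \ref{a:sm} hold. For $2\leq\theta\leq X$, the value of $\mu_\theta$ is $H/8$ for $x<\theta$ and $\rho^{X-x}H$ for $x\geq\theta$. Since $\rho^{X-1}>1/8$, the unique greedy policy is $\mu_{\theta-1}$. Started from the myopic policy $\mu_X$, policy iteration thus evaluates $X$ policies.

\section{Supermodular MDPs with Many Actions}\label{sec:sm}

The bound in Theorem~\ref{thm:id} is exponential in $A$ because the searches are nested. Under supermodularity, the thresholds can be located simultaneously.

\begin{theorem}\label{thm:sm}
Under \ref{a:r}, \ref{a:P}, \ref{a:sm}, an $\ep$-optimal increasing policy can be computed with
$$O\big(A^2\log X\,\log(XAH/\ep)\big)$$
evaluations and $\tilde O(A^2X^2+A^4)$ expected arithmetic operations.
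\end{theorem}

\noindent\emph{Remark.} A dense input has size $AX^2$. The running time improves on the general bound $\tilde O(AX^2+X^{2.5})$ by a power of $X$ whenever $A\leq X^{\beta}$ for a fixed $\beta<1/4$.

\medskip
We parametrize policies by how often they use each action, instead of by their thresholds. Start the chain from the uniform distribution $\nu$. The \emph{occupation measure} of a stationary randomized policy $\mu$ is the probability distribution $(1-\rho)\sum_t\rho^t\,\mathbb P(x_t=x,a_t=a)$ on state-action pairs. The mean of $r$ under it is $J(\mu)=(1-\rho)\nu'V^\mu$. Let $J^*=(1-\rho)\nu'V^*$.

Describe a state distribution by its tails $F(x)=\mathbb P(\text{state}\geq x)$, and an action distribution by its tails $y_a=\mathbb P(\text{action}\geq a)$. The latter range over
$$\mathcal Y=\{(y_2,\ldots,y_A):1=y_1\geq y_2\geq\cdots\geq y_A\geq0\}.$$
For a function $\phi(x,a)$, taken to be zero when $x=0$ or $a=0$, define
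\begin{align}
\partial\phi(x,a)&=\phi(x,a)-\phi(x-1,a)-\phi(x,a-1)+\phi(x-1,a-1),\nonumber\\
\Phi_\phi(F,y)&=\sum_{a=1}^A\partial\phi(1,a)\,y_a+\sum_{x=2}^X\sum_{a=1}^A\partial\phi(x,a)\min\{F(x),y_a\}.\label{eq:Phi}
\end{align}
For $\phi\in\{r,\bP_2,\ldots,\bP_X\}$, the assumptions say exactly that $\partial\phi(x,a)\geq0$ for $x\geq2$. Moreover,
\begin{equation}\label{eq:mass}
\sum_{x\geq2}\sum_a\partial\phi(x,a)=\phi(X,A)-\phi(1,A)\leq1 .
\end{equation}
Writing $\bar\nu$ for the tails of $\nu$, the right side of
\begin{equation}\label{eq:F}
F(l)=(1-\rho)\,\bar\nu(l)+\rho\,\Phi_{\bP_l}(F,y),\qquad l=2,\ldots,X,
\end{equation}
is thus an order preserving contraction in $F$. Let $F_y$ be its fixed point and put $h(y)=\Phi_r(F_y,y)$.

The key observation is that \eqref{eq:F} is a stopping problem of the form \eqref{eq:stop}. Take $q^*=-F_y$. For each action $a$, take a chain of nodes $(x,a)$, $x=2,\ldots,X$, with state $x$ and payoff $-y_a$. Put $K(l,(x,a))=\partial\bP_l(x,a)$, and collect the remaining terms in $c$. With a single action, $K$ is the kernel of the dual chain of \citet{Sie76}.

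\begin{proposition}\label{prop:concave}
Assume \ref{a:r}, \ref{a:P}, \ref{a:sm} and let $y\in\mathcal Y$. Set $F_y(1)=1$ and $F_y(X+1)=0$.
\begin{enumerate}[label=(\roman*),nosep]
\item $F_y(x)-F_y(x+1)\geq1/(XH)$ for all $x$. Let $\mu_y$ choose an action $\geq a$ at state $x$ with probability
\begin{equation}\label{eq:quantile}
\frac{y_a-F_y(x+1)}{F_y(x)-F_y(x+1)}\quad\text{truncated to }[0,1].
\end{equation}
Then $J(\mu_y)=h(y)$. Also $\max_{\mathcal Y}h=J^*$.
\item $h$ is concave, and $|h(y)-h(z)|\leq2AH\|y-z\|$ on $\mathcal Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Under any joint distribution, the mean of $\phi$ is $\sum_{x,a}\partial\phi(x,a)\,\mathbb P(\text{state}\geq x,\ \text{action}\geq a)$. If the marginal tails are $F$ and $y$, this probability is at most $\min\{F(x),y_a\}$, with equality for $x=1$. For the comonotone coupling, which matches quantiles, equality holds for all $x$ and $a$. So for $\phi\in\{r,\bP_2,\ldots,\bP_X\}$, the mean is at most $\Phi_\phi(F,y)$, with equality for the comonotone coupling. This is the classical rearrangement inequality of \citep{Tch80}.

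Hence the map in \eqref{eq:F} sends the tails of a distribution to the tails of $(1-\rho)\nu+\rho\sum_{x,a}C(x,a)P_x(a)$, where $C$ is the comonotone coupling. It follows that $F_y$ is the tail vector of a distribution $d\geq(1-\rho)\nu$. The policy $\mu_y$ is the conditional law of the action under the coupling $C$ of $F_y$ and $y$. Equation \eqref{eq:F} says that $d$ solves the discounted balance equation of $\mu_y$, whose solution is unique. So $C$ is the occupation measure of $\mu_y$, and $J(\mu_y)=h(y)$.

Now let $F$ and $y$ be the marginal tails of the occupation measure of an optimal policy. By its balance equation and the inequality above, $F$ is at most the right side of \eqref{eq:F}. Hence $F\leq F_y$, and $J^*\leq\Phi_r(F,y)\leq h(y)$.

(ii) For a rule $\sigma$ of the stopping problem, put
\begin{equation}\label{eq:hsigma}
h_\sigma(y)=\sum_a\partial r(1,a)\,y_a-\sum_{x\geq2}\sum_a\partial r(x,a)\,u^\sigma_{(x,a)} .
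\end{equation}
This is affine in $y$. Replacing $u^\sigma$ by $u^*$ gives $h(y)$. So $h=\min_\sigma h_\sigma$ is concave.

Since $|\partial\phi(1,a)|\leq1$, \eqref{eq:mass} and \eqref{eq:F} give $\|F_y-F_z\|\leq A\|y-z\|+\rho\|F_y-F_z\|$. Thus $\|F_y-F_z\|\leq AH\|y-z\|$. Substituting in \eqref{eq:Phi} with $\phi=r$ gives the Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sm}]
Put
$$\ep_0=\frac{\ep}{12XH^2},\qquad\ep_1=\frac{\ep_0}{4AH},\qquad\gamma=\frac{\ep_1}{2A},\qquad\eta=\frac{\ep}{120AXH^5}.$$
Let $y^*$ maximize $h$, and let $\bar y_a=(A+1-a)/A$. Let $Z$ be the cube of radius $\gamma$ centered at $(1-\ep_1)y^*+\ep_1\bar y$. It lies in $\mathcal Y$ and within $2\ep_1$ of $y^*$. By Proposition~\ref{prop:concave}, $h\geq J^*-\ep_0$ on $Z$.

\emph{The cuts.} Apply \ref{t:cut} on $\mathcal Y$ with $R=1$. At a query $y\in\mathcal Y$, run the halving algorithm on \eqref{eq:F}. Since $-F_y$ is increasing, Lemma~\ref{lem:halving} applies with $\tilde q=q^*$. After at most $An$ evaluations we have a rule $\sigma$ and an estimate $\hat F=-\hat q$ with
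$$\|\hat F-F_y\|\leq7\eta H,\qquad h_\sigma(y)\leq h(y)+10\eta H\leq h(y)+\ep_0 .$$
The second bound uses \eqref{eq:mass} and \eqref{eq:hsigma}. One transposed evaluation gives $v$ with $\|v-\nabla h_\sigma\|_1\leq\ep_0$. Return $v$, or end the search if $v=0$. For $z\in Z$,
$$v'(z-y)\geq h_\sigma(z)-h_\sigma(y)-\ep_0\geq J^*-h(y)-3\ep_0 .$$
By \ref{t:cut}, within $O(A\log(XAH/\ep))$ queries either $v=0$ or some cut removes a point of $Z$. That query has $h(y)\geq J^*-3\ep_0$. As $\nu$ is uniform and $V^{\mu_y}\leq V^*$, it satisfies
\begin{equation}\label{eq:goodquery}
\|V^*-V^{\mu_y}\|\leq3XH\ep_0=\ep/(4H).
\end{equation}

\emph{The output.} At every query $y\in\mathcal Y$, form a policy $\hat\mu$ by using $\hat F$ in \eqref{eq:quantile}. The denominators remain at least $1/(2XH)$, and each convex combination of $F_y(x)$ and $F_y(x+1)$ moves by at most $7\eta H$. So each probability \eqref{eq:quantile} changes by at most $14XH^2\eta$. The one-step operators of $\hat\mu$ and $\mu_y$ then differ by at most $14AXH^3\eta$ on $[0,H]^X$. By \eqref{eq:residual},
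$$\|V^{\hat\mu}-V^{\mu_y}\|\leq14AXH^4\eta\leq\ep/(8H).$$
One more evaluation therefore estimates $V^{\mu_y}$ to within $\ep/(4H)$. By \eqref{eq:goodquery}, the pointwise maximum of these estimates over all queries satisfies \eqref{eq:goal}.

\emph{The cost.} Each query uses at most $An+2$ evaluations, with accuracies inverse polynomial in $X,A,H,1/\ep$. Forming the first linear system, the gradient and the transition matrix of $\hat\mu$ takes $O(AX^2)$ operations per query. Consecutive rules of the halving algorithm differ in only one chain, so the other work in a round is $O(X^2+AX)$. With \ref{t:solve} and \ref{t:cut}, the total is $\tilde O(A^2X^2+A^3X+A^4)=\tilde O(A^2X^2+A^4)$.
\end{proof}

\subsection{Example 2. Every MDP is Supermodular with Enough Actions}\label{sec:universal}

The gains above come from the number of thresholds being small. If $A$ is unrestricted, supermodular MDPs are as general as arbitrary MDPs.

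\begin{proposition}\label{prop:universal}
Consider any discounted MDP with $X$ states, $m$ state-action pairs and rewards in $[0,1]$. There is an MDP with $X$ states, $m$ actions and the same discount factor that satisfies \ref{a:r}, \ref{a:P}, \ref{a:sm}, in which every deterministic stationary policy of the original appears as an increasing policy. The two MDPs have the same optimal policies. Started from an original policy, policy iteration visits the same sequence in both, if ties are broken in the same way.
\end{proposition}

\begin{proof}
Number the state-action pairs $a=1,\ldots,m$ so that their states $s(a)$ are increasing. Let $r_a$ and $p_a$ be the reward and transition row of pair $a$. With $\Lambda=H+1$ and $C=2\Lambda X$, define
$$P_x(a)=p_a,\qquad r(x,a)=r_a-\Lambda\,(x-s(a))^2+Cx-\rho\,C\sum_jj\,p_a(j).$$
The last two terms are a potential-based shaping of the reward \citep{NHR99}. The transitions do not depend on $x$. The reward is increasing in $x$, and its only term involving both $x$ and $a$ is $2\Lambda xs(a)$. So \ref{a:r}, \ref{a:P}, \ref{a:sm} hold.

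An original policy chooses at each $x$ a pair $a$ with $s(a)=x$, so it is increasing. If its original value is $V$, its new value is $W(x)=V(x)+Cx$, and
$$Q_W(x,a)=Cx+r_a+\rho\,p_aV-\Lambda\,(x-s(a))^2 .$$
Since $r_a+\rho p_aV\in[0,H]$, the greedy actions at $x$ are exactly the original greedy actions. This proves both claims. Finally, a positive affine change puts the rewards in $[0,1]$.
\end{proof}

Policy iteration takes exponential time on some discounted MDPs \citep{Fea10,HDJ12}, even with a constant number of actions per state \citep{ZY26}. By Proposition~\ref{prop:universal}, it also does so under the textbook conditions with $A=O(X)$, while visiting only increasing policies. Restricting the improvement step to monotone policies therefore does not remove this behavior.

\section{Summary and Discussion}

\emph{Summary.} Under \ref{a:r}, \ref{a:P} and interval dominance, a discounted MDP with a fixed number of actions can be solved to accuracy $\ep$ with polylogarithmically many evaluations, and hence in nearly linear expected time. Under supermodularity, $\tilde O(A^2)$ evaluations suffice for every $A$. Both proofs lead to a convex problem in at most $A-1$ variables whose cuts come from an optimal stopping problem. In Theorem~\ref{thm:id} the variables are the values at the ends of the action blocks. In Theorem~\ref{thm:sm} they are the action frequencies.

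\emph{Discussion 1. Dependence on the Number of Actions.} We do not know whether a bound polynomial in $A$ and polylogarithmic in the other parameters holds under interval dominance. The proof of Theorem~\ref{thm:sm} needs the mixed differences in \eqref{eq:Phi} to be nonnegative, and \ref{a:id} does not ensure this. In the other direction, Proposition~\ref{prop:universal} shows that a bound for supermodular MDPs that is also polylogarithmic in $A$ would hold for all discounted MDPs.

\emph{Discussion 2. Exact Solutions and Concave Value Functions.} The computed policy is exactly optimal once $\ep$ is below the smallest positive gap $V^*(x)-Q_{V^*}(x,a)$. We have proved an exact bound that is independent of this gap and of $\rho$ only for two actions. Our results also do not cover the second class of MDPs in \citep{Kri22}, where interval dominance is imposed in second order stochastic dominance and the value function is concave. That class would need an analogue of free disposal that preserves concavity when the actions are restricted.

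\begin{thebibliography}{99}

\bibitem[van den Brand et~al.(2021)]{BLL21}
J.~van den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In \emph{STOC}, 2021.

\bibitem[Chandrasekaran(1970)]{Cha70}
R.~Chandrasekaran. A special case of the complementary pivot problem. \emph{Opsearch}, 7:263--268, 1970.

\bibitem[Cohen et~al.(2018)]{CKK18}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{FOCS}, 2018.

\bibitem[Fearnley(2010)]{Fea10}
J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{ICALP}, 2010.

\bibitem[Gordon and Qiu(2018)]{GQ18}
G.~Gordon and S.~Qiu. A divide and conquer algorithm for exploiting policy function monotonicity. \emph{Quantitative Economics}, 9(2):521--540, 2018.

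\bibitem[Halman et~al.(2014)]{HKL14}
N.~Halman, D.~Klabjan, C.-L. Li, J.~Orlin, and D.~Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. \emph{SIAM Journal on Discrete Mathematics}, 28(4):1725--1796, 2014.

\bibitem[Hollanders et~al.(2012)]{HDJ12}
R.~Hollanders, J.-C. Delvenne, and R.~M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In \emph{IEEE Conference on Decision and Control}, 2012.

\bibitem[Jiang and Powell(2015)]{JP15}
D.~R. Jiang and W.~B. Powell. An approximate dynamic programming algorithm for monotone value functions. \emph{Operations Research}, 63(6):1489--1511, 2015.

\bibitem[Krishnamurthy(2022)]{Kri22}
V.~Krishnamurthy. Interval dominance based structural results for Markov decision process. arXiv:2203.10618, 2022.

\bibitem[Lee and Sidford(2014)]{LS14}
Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In \emph{FOCS}, 2014.

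\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Mattila et~al.(2017)]{MRK17}
R.~Mattila, C.~R. Rojas, V.~Krishnamurthy, and B.~Wahlberg. Computing monotone policies for Markov decision processes: a nearly-isotonic penalty approach. \emph{IFAC-PapersOnLine}, 50(1):8429--8434, 2017.

\bibitem[Ng et~al.(1999)]{NHR99}
A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. In \emph{ICML}, 1999.

\bibitem[Puterman(1994)]{Put94}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Quah and Strulovici(2009)]{QS09}
J.~Quah and B.~Strulovici. Comparative statics, informativeness, and the interval dominance order. \emph{Econometrica}, 77(6):1949--1992, 2009.

\bibitem[Scherrer(2016)]{Sch16}
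B.~Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Mathematics of Operations Research}, 41(3):758--774, 2016.

\bibitem[Sidford et~al.(2018)]{SWWY18}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In \emph{SODA}, 2018.

\bibitem[Siegmund(1976)]{Sie76}
D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability}, 4(6):914--924, 1976.

\bibitem[Sonin(1999)]{Son99}
I.~Sonin. The elimination algorithm for the problem of optimal stopping. \emph{Mathematical Methods of Operations Research}, 49:111--123, 1999.

\bibitem[Tchen(1980)]{Tch80}
A.~H. Tchen. Inequalities for distributions with given marginals. \emph{Annals of Probability}, 8(4):814--827, 1980.

\bibitem[Vaidya(1996)]{Vai96}
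P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73:291--341, 1996.

\bibitem[Ye(2011)]{Ye11}
Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Mathematics of Operations Research}, 36(4):593--603, 2011.

\bibitem[Zhong and Ye(2026)]{ZY26}
H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.

\end{thebibliography}
\end{document}
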